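# What Is a Pass Worth: Tight Multi-Pass Bounds for Submodular Maximization over $k$-Extendible Systems and $k$-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline, greedy methods maximize a submodular function over a $k$-system within a factor of about $k$. On a data stream, the known guarantees of this order use a number of passes that is logarithmic in the rank $r$. We determine, up to a constant factor, the best ratio that a semi-streaming algorithm can achieve with any number $p\ge 2$ of passes. It is $\Theta(k+k\log k/p)$ for $k$-extendible systems, and $\Theta(\min\{k^2,\,k+k\log r/p\})$ for $k$-systems with $r\ge k^5$. Thus, an $O(k)$-approximation takes $\Theta(\log k)$ passes in the first case and $\Theta(\log r)$ passes in the second. For linear objectives we also find the leading constants. The optimal ratio over $k$-extendible systems is $(1\pm o(1))k\ln k/p$ whenever $p=o(\log k)$, and over $k$-systems $o(\log r)$ passes do not improve on the one-pass ratio $k^2$. The lower bounds are unconditional, and they apply to randomized algorithms with memory $o(n^{1/p})$, counted either in elements or in bits.

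**Keywords:** Submodular maximization, streaming algorithms, multi-pass lower bounds, $k$-systems, $k$-extendible systems

## 1 Introduction

Many selection tasks in machine learning, including data summarization, recommendation and sensor placement, amount to maximizing a submodular function under combinatorial constraints. When the data does not fit in memory, it is natural to use a *semi-streaming* algorithm. Such an algorithm reads the $n$ elements sequentially, and its memory is nearly linear in the size $r$ of the largest feasible set. Its main cost is the number of passes it makes over the data.

We study this cost for two general families of constraints, $k$-systems and their subclass of $k$-extendible systems. Offline, the two families behave alike. The best polynomial time ratio for both is $(1+o(1))k$, even for non-monotone objectives (Fisher et al., 1978; Badanidiyuru and Vondrák, 2014; Feldman et al., 2017).

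The known streaming guarantees are weaker. With one pass and a linear objective, Crouch and Stubbs (2014) obtained a ratio of $(1+\varepsilon)k^2$ for $k$-systems, and Feldman and Haba (2019) obtained $O(k\log k)$ for $k$-extendible systems. For submodular objectives, Haba et al. (2020) obtained $O(k^2\log k)$ and $O(k\log k)$, respectively. Feldman and Haba asked whether a semi-streaming algorithm can achieve $\tilde O(k)$ for $k$-systems, or $O(k)$ for $k$-extendible systems.

Logarithmically many passes do achieve $O(k)$, since they suffice to run the decreasing thresholds algorithm of Badanidiyuru and Vondrák (2014). The range in between is the subject of this paper. To our knowledge, no published result rules out an $O(k)$-approximation in two passes, and none achieves it with a number of passes independent of $r$.

Our first result is an algorithm, called StaggeredGreedy, for non-negative submodular objectives. With $p\ge2$ passes, its ratio is $O(k+k\log k/p)$ for $k$-extendible systems and $O(\min\{k^2,\,k+k\log r/p\})$ for $k$-systems.

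Our main results show that both guarantees are optimal for every $p$. In particular, the answer to both questions of Feldman and Haba remains negative with any constant number of passes. The two families also respond to extra passes very differently. For $k$-extendible systems with large $k$ and a linear objective, a second pass halves the optimal ratio. For $2$-systems, in contrast, beating the one-pass ratio of $4$ by any constant takes $\Omega(\log r)$ passes. Table 1 summarizes the results.

**Table 1: Semi-streaming approximation ratios in adversarial order**

| | Objective | Passes | $k$-extendible systems | $k$-systems |
|---|---|---|---|---|
| Crouch and Stubbs (2014) | linear | 1 | | $(1+\varepsilon)k^2$ |
| Feldman and Haba (2019) | linear | 1 | $O(k\log k)$ | |
| Haba et al. (2020) | submodular | 1 | $O(k\log k)$ | $O(k^2\log k)$ |
| StaggeredGreedy | submodular | $p\ge2$ | $O(k+\frac{k\log k}{p})$ | $O(\min\{k^2,k+\frac{k\log r}{p}\})$ |
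| Lower bound | linear | $p$ | $\Omega(k+\frac{k\log k}{p})$ | $\Omega(\min\{k^2,k+\frac{k\log r}{p}\})$ |

The lower bounds hide a good solution among decoys. The obstacle to doing so for several passes is that a few heavy elements cannot block all of a large independent set of light elements. If they block the light decoys, then the heavy elements stored in one pass act as a filter that exposes the hidden solution in the next. We handle this by dividing the decoys into *generations*, each much rarer than the last. The filters available after $g$ passes remove only the first $g$ generations, and each generation contributes only a fixed amount to any feasible solution.

**Organization:** Section 2 reviews further related work, and Section 3 gives the definitions and formal statements. Section 4 analyzes StaggeredGreedy, and Section 5 proves the lower bounds. The sharp upper bound for linear objectives is in Appendix A.

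## 2 Related Works

Much more is possible for intersections of $k$ matroids and for $k$-matchoids, which are special $k$-extendible systems. One pass gives a ratio of $O(k)$ (Chakrabarti and Kale, 2015; Chekuri et al., 2015), and $O(k/\varepsilon)$ passes give $k+1+\varepsilon$ for monotone objectives (Huang, Thiery and Ward, 2020). Feldman et al. (2022) proved streaming lower bounds for matroid intersection. Recent work has also studied uniformly random arrival order (Buchbinder et al., 2026; arXiv:2612.12415), to which our lower bounds do not apply. With memory polynomial in $n$, the sample-and-prune method of Kumar et al. (2015) trades memory for rounds.

Our algorithm combines several known ideas. Keeping one solution per range of weights and merging the solutions at the end is due to Crouch and Stubbs (2014) and Feldman and Haba (2019). Haba et al. (2020) measure marginal values with respect to the union of these solutions. Feldman et al. (2017) showed that subsampling lets a greedy algorithm handle non-monotone objectives.

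Our hard instances charge the elements of a hidden set at a discount, as in the offline hardness construction of Feldman et al. (2017). Counting stored elements is the model used by Huang, Kakimura, Mauras and Yoshida (2020). Instances that reveal one layer per round are familiar from parallel lower bounds (Karp et al., 1988; Balkanski and Singer, 2018). The union bound over memory states in Lemma 5 is a standard device from time–space trade-offs (Borodin and Cook, 1982).

## 3 Preliminaries and Main Results

### 3.1 Preliminaries

Let $\mathcal N$ be a ground set of size $n$. We write $S+u$ for $S\cup\{u\}$, and $f(u\mid S)$ for $f(S+u)-f(S)$. A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ is *submodular* if $f(u\mid A)\ge f(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$. Given weights $w$, we write $w(S)=\sum_{u\in S}w(u)$ and $S^{\ge\theta}=\{u\in S: w(u)\ge\theta\}$.

An *independence system* is a non-empty family of subsets of $\mathcal N$, called independent sets, that is closed under taking subsets. A *base* of $X\subseteq\mathcal N$ is a maximal independent subset of $X$. The *rank* is the size of a largest independent set. We denote by $\mathrm{OPT}$ an independent set maximizing $f$.

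**Definition 1.** An independence system is a *$k$-system* if $|B|\le k|A|$ whenever $A$ is a base of a set $X$ and $B\subseteq X$ is independent.

**Definition 2.** An independence system is *$k$-extendible* if the following holds. Whenever $A\subseteq B$, $u\notin B$, and both $B$ and $A+u$ are independent, some $Y\subseteq B\setminus A$ with $|Y|\le k$ makes $(B\setminus Y)+u$ independent.

Every $k$-extendible system is a $k$-system (Mestre, 2006). We also need the following known result.

**Claim 1** (Buchbinder et al., 2014, Lemma 2.2). *Let $g$ be non-negative and submodular, and let $U$ be a random set containing each element with probability at most $\pi$, not necessarily independently. Then $\mathbb E[g(U)]\ge(1-\pi)g(\varnothing)$.*

A *$p$-pass algorithm* reads $\mathcal N$ a total of $p$ times, in the same adversarial order. It is given $k$, an upper bound $r\ge 2$ on the rank, a value oracle and an independence oracle. It has *ratio* $\alpha$ if on every instance it outputs an independent set $T$ with $\mathbb E[f(T)]\ge f(\mathrm{OPT})/\alpha$.

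An algorithm that could query arbitrary elements would have no need to read the stream, so oracle access must be tied to memory. We consider two meanings of "memory $\sigma$".

- **Element model.** The algorithm holds at most $\sigma$ elements between arrivals. Its queries and its output may contain only held elements and the current element. Its other memory, its running time and its number of queries are unlimited.
- **Bit model.** The algorithm keeps an arbitrary state of $\sigma$ bits between arrivals. The stream presents each element by a distinct name. The oracles accept any list of strings, and report an error if one of them is not a name. The queries and the output contain at most $Q=Q(n)$ strings in total, and names have $O(\log(nQ))$ bits. For polynomial time algorithms this is $O(\log n)$.

### 3.2 Main Contributions

We begin with the upper bounds.

**Theorem 1.** *For every $p\ge2$ there is a randomized polynomial time $p$-pass algorithm for maximizing a non-negative submodular function that stores $O(r\log r)$ elements. Its ratio is $O(\min\{k^2,\,k+k\log r/p\})$ over $k$-systems and $O(k+k\log k/p)$ over $k$-extendible systems. Moreover, for linear objectives over $k$-extendible systems and $1\le p=o(\log k)$, a variant has ratio $(1+o(1))k\ln k/p$.*

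The next two theorems hold for randomized algorithms, in both memory models, and already for linear objectives. The bound $o(n^{1/p})$ refers to $n\to\infty$ with $k$, $p$ and $r$ fixed. Thus, it allows any dependence on these three parameters, and it covers semi-streaming memory $r\cdot\mathrm{polylog}(n)$.

**Theorem 2.** *Every $p$-pass algorithm for $k$-extendible systems with memory $o(n^{1/p})$ has ratio at least*
$$\max\Big\{k,\ (1-o(1))\frac{k\ln k}{p}\Big\},$$
*where the $o(1)$ term vanishes as $k\to\infty$, uniformly in $p$.*

**Theorem 3.** *Let $k\ge2$, and consider a $p$-pass algorithm for $k$-systems of rank at most $r$ with memory $o(n^{1/p})$.*

1. *If $r\ge k^5$, then its ratio is $\Omega(\min\{k^2,\,k+k\log r/p\})$.*
2. *For every $\varepsilon>0$ there is $c=c(k,\varepsilon)>0$ such that its ratio is at least $k^2-\varepsilon$ whenever $p\le c\log r$.*

The second part matches the one-pass algorithm of Crouch and Stubbs (2014). In terms of $n$ alone, its proof shows that a semi-streaming algorithm needs $\Omega(\sqrt{\log n})$ passes to beat $k^2$ by a constant. We do not determine the leading constants for submodular objectives.

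## 4 Staggered Greedy: An Optimal Multi-Pass Algorithm

The algorithm cuts a decreasing sequence of thresholds into $b$ blocks of $\ell=p-1$ thresholds each. Every block grows its own independent set, and lowers its threshold once per pass. Each stored element joins a common pool $U$ with probability $1/2$, and all marginal values are taken with respect to this pool.

Below, *weighted greedy* is the procedure that scans a set in non-increasing order of weight, and keeps every element that preserves independence.

> **Algorithm 1: StaggeredGreedy**
>
> 1. In the first pass, compute $M=\max\{f(u\mid\varnothing):\{u\}\text{ is independent}\}$. If there is no such element or $M\le0$, return $\varnothing$.
> 2. Let $\ell=p-1$, $b=\lceil\log_2(8r)/\ell\rceil$ and $\tau_i=M/2^i$. Let $U,V_0,\dots,V_{b-1}$ be empty.
> 3. For each round $t=0,\dots,\ell-1$, make one pass. For every arriving element $u\notin\bigcup_\beta V_\beta$:
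>    - Find the smallest $\beta\in\{0,\dots,b-1\}$ with $\tau_{\beta\ell+t}\le f(u\mid U)$.
>    - If $\beta$ exists and $V_\beta+u$ is independent, then add $u$ to $V_\beta$, set $w(u)=f(u\mid U)$, and add $u$ to $U$ with probability $1/2$.
> 4. Let $U_\beta=U\cap V_\beta$. For all $0\le a<d\le b$, run weighted greedy on $\bigcup_{\beta\equiv a\ (\mathrm{mod}\ d)}U_\beta$.
> 5. Return the set $T$ of largest weight found in Step 4.

Each $V_\beta$ is independent, so at most $br=O(r\log r)$ elements are stored. From now on, $U$, $V_\beta$ and $V=\bigcup_\beta V_\beta$ denote the final sets. By the choice of $\beta$, and since no weight exceeds $M$,
$$M2^{-(\beta+1)\ell}<w(u)\le M2^{-(\beta-1)\ell}\qquad\text{for all }u\in V_\beta. \tag{1}$$

The first lemma shows that the pool is valuable. Intuitively, an element of $\mathrm{OPT}$ that still has a large marginal value at the end was blocked by stored elements of comparable or larger weight.

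**Lemma 1.** $f(\mathrm{OPT})/4\le f(\varnothing)+(4k+2)\,\mathbb E[w(U)]$.

*Proof.* Consider the elements $o\in\mathrm{OPT}\setminus V$. Those with $f(o\mid U)<\tau_{b\ell-1}$ have total marginal value at most $r\cdot M/(4r)\le f(\mathrm{OPT})/4$.

For any other such $o$, let $i\ge0$ be the smallest index with $\tau_i\le f(o\mid U)$. Then $f(o\mid U)\le2\tau_i$. By submodularity, the marginal value of $o$ in round $i\bmod\ell$ was at least $\tau_i$. Hence, $o$ was offered in this round to some block $\beta$ whose current threshold $\theta(o)$ was at least $\tau_i$, and it was rejected. All elements then in $V_\beta$ had weight at least $\theta(o)$, so $V_\beta^{\ge\theta(o)}+o$ is dependent.

Let $O_\beta$ consist of the elements assigned to block $\beta$ in this way. For every $\theta>0$, the set $V_\beta^{\ge\theta}$ is a base of $V_\beta^{\ge\theta}\cup\{o\in O_\beta:\theta(o)\ge\theta\}$. Thus,
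$$|\{o\in O_\beta:\theta(o)\ge\theta\}|\le k\,|V_\beta^{\ge\theta}|.$$
Integrating over $\theta$ gives $\sum_{o\in O_\beta}\theta(o)\le k\,w(V_\beta)$, and so $\sum_{o\in O_\beta}f(o\mid U)\le2k\,w(V_\beta)$.

We also have $f(U)=f(\varnothing)+w(U)$, and $f(u\mid U)\le w(u)$ for every $u\in V\setminus U$. Therefore,
$$f(U\cup\mathrm{OPT})\le f(U)+\sum_{o\in\mathrm{OPT}\setminus U}f(o\mid U)\le f(\varnothing)+(2k+1)\,w(V)+\frac{f(\mathrm{OPT})}4 .$$
The coin of an element is tossed at most once, after its weight is fixed. Hence $\mathbb E[w(V)]=2\,\mathbb E[w(U)]$. For the same reason, Claim 1 applied to $g(S)=f(S\cup\mathrm{OPT})$ gives $\mathbb E[f(U\cup\mathrm{OPT})]\ge f(\mathrm{OPT})/2$. Taking expectations proves the lemma. ∎

It remains to show that Step 4 recovers a good fraction of $w(U)$. The next lemma does so for $k$-systems.

**Lemma 2.** *In a $k$-system, $w(U)\le\min\{b,6k\}\cdot w(T)$.*

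*Proof.* For $d=b$, weighted greedy returns the sets $U_\beta$ themselves. This gives the bound $b$.

For $d=1$, it returns a set $G$ such that $G^{\ge\theta}$ is a base of $U^{\ge\theta}$ for every $\theta$. Let $a_\beta=M2^{-(\beta+1)\ell}$. By (1), the function $\theta\mapsto|U_\beta^{\ge\theta}|$ is constant on $(0,a_\beta]$ and vanishes above $4^\ell a_\beta$. Thus,
$$w(U_\beta)\le2\int_{a_\beta/2}^{4^\ell a_\beta}|U_\beta^{\ge\theta}|\,d\theta\le2k\int_{a_\beta/2}^{4^\ell a_\beta}|G^{\ge\theta}|\,d\theta .$$
Every $\theta$ lies in at most three of the intervals $(a_\beta/2,4^\ell a_\beta]$. Summing over $\beta$ gives $w(U)\le6k\,w(G)$. ∎

In a $k$-extendible system, independent sets whose weights are far apart can be merged with little loss. The argument follows Feldman and Haba (2019).

**Lemma 3.** *Let $Z_1,Z_2,\dots$ be disjoint independent sets of a $k$-extendible system, with positive weights. Suppose that, for some $\gamma>1$, we have $w(u)\le\gamma^{i-j}w(v)$ whenever $v\in Z_i$, $u\in Z_j$ and $i<j$. Then the output $G$ of weighted greedy on $\bigcup_jZ_j$ satisfies*
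$$\sum_jw(Z_j)\le\Big(1+\frac k{\gamma-1}\Big)w(G).$$

*Proof.* Let $G_j=G\cap(Z_1\cup\dots\cup Z_j)$, which is a base of $Z_1\cup\dots\cup Z_j$. Insert the elements of $G_{j-1}$ into $Z_j$ one at a time. By Definition 2, each insertion can be done by removing at most $k$ elements, all outside $G_j$. The final set is independent and contains $G_j$, so it equals $G_j$. Hence $|Z_j\setminus G|\le k|G_{j-1}|$.

Charge the elements of $Z_j\setminus G$ to the elements of $G_{j-1}$, at most $k$ to each. Over all $j$, the weight charged to $v\in G$ is at most $k\,w(v)\sum_{s\ge1}\gamma^{-s}=k\,w(v)/(\gamma-1)$. ∎

*Proof of Theorem 1.* We treat submodular objectives here, and linear objectives in Appendix A. Since $T\subseteq U$, submodularity gives $f(T)\ge f(\varnothing)+w(T)$. Hence, if $w(U)\le\Gamma\,w(T)$ always holds for some $\Gamma\ge1$, then Lemma 1 bounds the ratio by $(16k+8)\Gamma$.

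For $k$-systems, Lemma 2 allows $\Gamma=\min\{b,6k\}$, and $b=O(1+\log r/p)$.

For $k$-extendible systems, let $d=2+\lceil\log_2(2k)/\ell\rceil=O(1+\log k/p)$. If $d>b$, then Lemma 2 allows $\Gamma=d$. Otherwise, consider two blocks whose indices differ by $sd$. By (1), their weights differ by a factor of at least $2^{(sd-2)\ell}\ge(2k)^s$. Thus, Lemma 3 applies with $\gamma=2k$ to each residue class modulo $d$, and we may take $\Gamma=2d$. ∎

## 5 Hardness of Multi-Pass Maximization

We prove Theorems 2 and 3 in two steps. First, we identify a property of an independence system that keeps a hidden set out of reach for $p$ passes. Then, we construct $k$-extendible systems and $k$-systems that have this property, and in which every good solution needs hidden elements.

### 5.1 Concealing Systems

A *layered system* is specified by a number $L$ of levels, positive weights $w_1,\dots,w_L$, positive integers $h_1,\dots,h_L$ and an independence rule. For every integer $D\ge2$ it defines the following random instance.

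- The ground set consists of levels $\mathcal N_1,\dots,\mathcal N_L$, streamed in this order. Level $j$ has $h_jD^p$ elements, each of weight $w_j$. The objective is the total weight. Writing $h=\sum_jh_j$, we have $n=hD^p$.
- Every element has a *generation* in $\{1,\dots,p+1\}$. Elements of generation $p+1$ are *hidden*, and the others are *ordinary*.
- The generations are uniformly random and independent across levels, subject to exactly $h_jD^{p+1-g}$ elements of $\mathcal N_j$ having generation at least $g$, for every $g$.
- In the bit model, the names are distinct uniformly random strings of length $\lambda=\lceil\log_2(4n^2Q)\rceil$.

For a set $S$, let $S_j=S\cap\mathcal N_j$, and let $S_{j,g}$ consist of the elements of $S_j$ of generation $g$. The sets $S_{j,\ge g}$ and $S_{j,\le g}$ are defined similarly. We call $\mathcal N_{j,g}$ a *cell*. The independence rule must decide whether $S$ is independent from the numbers $|S_{j,g}|$ alone. *Capping at $g$* means treating every generation larger than $g$ as $g$.

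**Definition 3.** A layered system is *concealing* if, for all $j\le L$ and $g\le p$, capping at $g$ does not affect the independence of any set $S$ such that:

- **C1.** The elements of $S$ in levels below $j$ have generation at most $g$.
- **C2.** The elements of $S$ in levels above $j$ have generation less than $g$.
- **C3.** $S$ contains at most one hidden element.

These conditions describe the queries an algorithm can assemble while it reads level $j$ in pass $g$. Our goal in this subsection is the next lemma.

**Lemma 4.** *On a concealing system, the output of a $p$-pass algorithm with memory $\sigma$ contains a hidden element with probability at most $2p^2ht/D+2/n$, where $t=\sigma+\lceil\log_2(n(pn+1))\rceil$.*

Fix the random bits of the algorithm. We may assume that it halts rather than exceed its memory or query limit. Let *segment* $(g,j)$ be the part of the run in which level $j$ is processed during pass $g$.

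We compare the real run with an *ideal run*. In the ideal run, each independence query is answered after capping every level $j$ at the number of segments of level $j$ that have begun so far, or at $1$ if none has begun.

An element is *used* when it occurs in a query or in the output. *Time* $s$ is the moment just before the $s$-th arrival. Time $pn+1$ is the end of the last pass, after which the output is computed. The following lemma is the only place where the memory model matters.

**Lemma 5.** *With probability at least $1-2/n$, the ideal run has both of the following properties.*

- **R1.** *No element is used before its first arrival.*
- **R2.** *For every time $s$, at most $t$ elements are used after time $s$ without having arrived since time $s$.*

*Proof.* In the element model both properties hold by definition. In the bit model, fix the generations, a time $s$ and a memory state, and start the ideal run at time $s$ from this state.

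Call a string *fresh* if the run submits it without having submitted it, or seen it in the stream, since time $s$. We may reveal, for each submitted string, whether it is a name and whose name it is, since this information determines the answers of the oracles. Given everything revealed so far, the unknown names are uniformly distributed among the strings not yet encountered. Hence, each fresh string is a name with conditional probability at most
$$\frac n{2^\lambda-n-Q}\le\frac1{2nQ}.$$

Applied to the initial state at time $1$, this shows that R1 fails with probability at most $1/n$. It also shows that $t$ or more fresh strings are names with probability at most $\binom Qt(2nQ)^{-t}\le2^{-t}$. By a union bound over the $pn+1$ times and the $2^\sigma$ states, R2 fails with probability at most $1/n$. ∎

*Proof of Lemma 4.* For $g\le p$ and $j\le L$, define two sets in terms of the ideal run.

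- $X_{g,j}$ consists of the elements of $\mathcal N_j$ used after segment $(g,j)$ ends and before segment $(g+1,j)$ begins. For $g=p$, this period lasts until the end of the run.
- $Y_{g,j}$ consists of the pairs of elements of $\mathcal N_{j,\ge g}$ that occur together in a query during segment $(g,j)$.

Suppose that R1 and R2 hold. Then $|X_{g,j}|\le t$. Moreover, when a pair occurs in a query, both its elements have already arrived. If the most recent arrival of either one was the $s$-th arrival, then R2 counts the other element at time $s$. Each element arrives $p$ times, so $|Y_{g,j}|\le pt\,h_jD^{p+1-g}$.

Now condition on the names, on the generations outside level $j$, and on the generations of level $j$ capped at $g$. This determines the ideal run until segment $(g+1,j)$ begins (the entire run if $g=p$), and hence it determines $X_{g,j}$ and $Y_{g,j}$. Under this conditioning, each element of $\mathcal N_j$ has generation above $g$ with probability at most $1/D$. Each pair in $\mathcal N_{j,\ge g}$ consists of two hidden elements with probability at most $D^{-2(p+1-g)}$.

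Call $(g,j)$ *bad* if $X_{g,j}$ contains an element of generation above $g$, or $Y_{g,j}$ contains a pair of hidden elements. The probability that $(g,j)$ is bad while the two size bounds hold is at most $(t+pt\,h_j)/D$. We sum over $g$ and $j$, and use $L\le h$ and Lemma 5. It follows that, except with probability $2p^2ht/D+2/n$, property R1 holds and no pair $(g,j)$ is bad.

In this event, every query made in segment $(g,j)$ satisfies the conditions of Definition 3:

- C1 holds because $(g,i)$ is not bad for $i<j$.
- C2 holds because $(g-1,i)$ is not bad for $i>j$, or by R1 if $g=1$.
- C3 holds by C1, C2 and the fact that $(g,j)$ is not bad.

The ideal answer to such a query is the answer after capping at $g$, which equals the real answer. After the last pass no hidden element is used, so capping has no effect there either. By induction on the queries, the real run coincides with the ideal run, and its output contains no hidden element. ∎

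**Corollary 1.** *Suppose that, in a concealing system, every independent set without hidden elements has weight at most $w(\mathrm{OPT})/\rho$. Then every $p$-pass algorithm with memory $o(n^{1/p})$ has ratio at least $\rho$.*

*Proof.* For a given $D$, all choices of the generations yield the same optimal value. By Lemma 4, the expected weight of the output is at most a fraction $1/\rho+2p^2ht/D+2/n$ of this value. Since $D=(n/h)^{1/p}$, we have $t=o(D)$, and the fraction tends to $1/\rho$ as $D\to\infty$. ∎

### 5.2 Hardness over $k$-Extendible Systems

Fix a discount $q\ge1$, an integer $W$, weights $1=w_1\le\dots\le w_L\le W$ and a capacity $m\ge W$. Let $\psi(0)=0$, and $\psi(x)=1+(x-1)/q$ for $x\ge1$. Every increment of $\psi$ lies in $[1/q,1]$.

A set $S$ is independent if it obeys the following constraint for every level $j$ and every $g\le p$:
$$\sum_{i<j}w_i|S_{i,g}|+w_j\Big(\sum_{e=g}^p|S_{j,e}|+\psi(|S_{j,p+1}|)\Big)\le m. \tag{$E_{j,g}$}$$
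In words, light elements of generation $g$ compete with heavier elements of generation at least $g$. A hidden element appears only in the constraints of its own level, where all hidden elements but one receive the discount. The left hand sides are monotone in $S$, so this is an independence system. We set $h_j=\lfloor q(m/w_j-1)\rfloor+1$.

**Lemma 6.** *This layered system is concealing.*

*Proof.* Let $S$ satisfy C1–C3 for $j$ and $g$. Capping at $g$ changes only elements of level $j$. By C3, the expression in parentheses in any constraint $(E_{i,e})$ equals $|S_{i,\ge e}|$. Hence, capping does not change the left hand side of $(E_{i,e})$ if $i<j$, if $e<g$, or if $(i,e)=(j,g)$.

Every other constraint has $i\ge j$ and $e\ge g$. Consider an element that it counts. By C2, this element is not in a level above $j$. If it is in level $j$, then its generation is at least $g$. If it is in a level below $j$, then its generation is $e$, and C1 forces $e=g$. In both cases, $(E_{j,g})$ counts the element too.

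Thus, all the other constraints are implied by $(E_{j,g})$, both before and after capping. ∎

The system is extendible because a new element displaces few hidden elements from the heavier levels.

**Lemma 7.** *The system is $k$-extendible whenever*
$$k\ge pLW+L+q\max_i\sum_{j\ge i}\frac{w_i}{w_j}.$$
*If $L=1$, then it is $k$-extendible for every integer $k\ge q$.*

*Proof.* Let $A$, $B$ and $u$ be as in Definition 2, and let $i$ be the level of $u$. Give every ordinary cell a quota of $W$. Give the hidden cell of each level $j\ge i$ a quota of $\lceil qw_i/w_j\rceil$. Form $Y$ by taking from each of these cells its quota of elements of $B\setminus A$, or all of them if there are fewer. Then $|Y|\le k$.

Constraints that do not count $u$ clearly hold for $(B\setminus Y)+u$. A constraint $(E_{j,g})$ that counts $u$ has $j\ge i$, so every cell appearing in it has a quota. There are two cases.

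- If $Y$ contains all elements of $B\setminus A$ in these cells, then the constraint holds because $A+u$ is independent.
- Otherwise, one of these cells lost its full quota. This decreases the left hand side by at least $w_i$, while adding $u$ increases it by at most $w_i$.

If $L=1$, then $(E_{1,1})$ implies all other constraints. Adding $u$ increases its left hand side by at most $1$, and removing any $k\ge q$ elements decreases it by at least $1$. So any $\min\{k,|B\setminus A|\}$ elements of $B\setminus A$ form a valid set $Y$. ∎

**Observation 1.** *The hidden elements form an independent set of weight at least $Lq(m-W)$. Every independent set without hidden elements has weight at most $\min\{p,L\}\cdot m$.*

*Proof.* The first claim holds since $w_j\psi(h_j)\le m$ and $w_jh_j\ge q(m-w_j)$. For the second, $(E_{L,g})$ bounds the total weight of generation $g$ by $m$, and $(E_{j,1})$ does the same for level $j$. ∎

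*Proof of Theorem 2.* First take $L=W=1$ and $q=k$. Corollary 1, together with Lemmas 6 and 7 and Observation 1, shows that the ratio is at least $k(1-1/m)$ for every $m$. Hence it is at least $k$, which proves the theorem for $p>\ln k$.

Now let $p\le\ln k$, with $k$ large. Set $\delta=1/\ln k$, $W=\lfloor k/\ln^4k\rfloor$, $w_j=(1+\delta)^{j-1}$ and $m=kW$. Let $L$ be the largest integer with $w_L\le W$. Then $L=(1\pm o(1))\ln^2k$, and so $pLW+L=O(k/\ln k)$. Choose
$$q=\frac{\delta}{1+\delta}\,(k-pLW-L)=(1-o(1))\frac k{\ln k}.$$
Since $\sum_{j\ge i}w_i/w_j\le(1+\delta)/\delta$, the system is $k$-extendible by Lemma 7. By Observation 1 and Corollary 1, the ratio is at least
$$\frac{Lq(1-1/k)}p=(1-o(1))\frac{k\ln k}p. \qquad\blacksquare$$

### 5.3 Hardness over $k$-Systems

In the previous construction the weights span a range of less than $k$. A $k$-system can support an unbounded range, provided that every level receives a small allowance of elements that are free of all constraints.

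Fix integers $k,R\ge2$ and $L\ge1$, and let
$$q=\frac{k(R-1)}R,\qquad c_j=k(R-1)R^{L-j+1},\qquad w_j=\frac1{c_j},\qquad h_j=qc_j .$$
Note that $q\ge1$, and that $h_j$ and $c_j/q$ are positive integers. For a set $S$, we use the following terms.

- Level $j$ is *large* if $|S_j|>c_j/q$.
- For $g\le p$, cell $(j,g)$ is *charged* if $|S_{j,\le g}|>c_j/q$.
- The *load* $z_{j,g}(S)$ is $|S_j|/q$ if all elements of $S_j$ are hidden, and $|S_{j,\ge g}|$ otherwise.

The set $S$ is independent if it obeys the following constraint for every large level $j$ and every $g\le p$:
$$\sum_{i<j:\ (i,g)\text{ charged}}w_i|S_{i,g}|+w_j\,z_{j,g}(S)\le1. \tag{$K_{j,g}$}$$
Removing elements creates no large level or charged cell, and it increases no load. So this is an independence system.

We use two consequences of the definition. First, a level that is not large has no charged cell, and therefore its elements appear in no constraint. Second, an independent set $S$ has $|S_j|\le c_j$ unless all of $S_j$ is hidden, by $(K_{j,1})$. In particular, $|S_j|\le qc_j$ always holds.

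**Lemma 8.** *This layered system is concealing.*

*Proof.* Let $S$ satisfy C1–C3 for $j$ and $g$. Capping at $g$ changes only elements of level $j$, and it does not change which levels are large. If level $j$ is not large, then its elements appear in no constraint, and we are done.

Otherwise, $(K_{j,g})$ is imposed. A large level has at least two elements, so C3 gives $z_{i,e}(S)=|S_{i,\ge e}|$ for every large level $i$. Capping can change whether a cell $(i,e)$ is charged only if $i=j$ and $e\ge g$. Hence, it does not change $(K_{i,e})$ if $i<j$, if $e<g$, or if $(i,e)=(j,g)$.

As in the proof of Lemma 6, every other constraint counts only elements of $S_{j,\ge g}$ and of charged cells $(i,g)$ with $i<j$. It is therefore implied by $(K_{j,g})$, both before and after capping. ∎

The next lemma rests on two facts. An ordinary element can be blocked only once the allowance of its level is used up. A hidden element can be blocked only by many elements that are no heavier than itself.

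**Lemma 9.** *The system is a $k$-system of rank at most $k^2R^{L+1}$.*

*Proof.* For every independent set $B$ and every level $j$,
$$\sum_{i\ge j}|B_i|\le q\sum_{i\ge j}c_i=k\Big(c_j-\frac{c_L}R\Big)\le k(c_j-1). \tag{2}$$
The case $j=1$ gives the bound on the rank.

Let $A$ be a base of a set $X$, and let $B\subseteq X$ be independent. Let $j^*$ be the lowest level in which $X\setminus A$ has a hidden element, or $L+1$ if there is none. Write $a=\sum_{j<j^*}|A_j|$.

We first show that $|B_j|\le q|A_j|$ for every $j<j^*$. This is clear if $B_j\subseteq A$. Otherwise, take $u\in B_j\setminus A$. Since $j<j^*$, the element $u$ is ordinary, and so $|B_j|\le c_j$. Since $A+u$ is dependent while $A$ is independent, level $j$ is large in $A+u$. Thus $|A_j|\ge c_j/q$, as required. If $j^*=L+1$, this completes the proof.

Otherwise, let $u$ be a hidden element of $X\setminus A$ in level $j^*$. Adding $u$ to $A$ makes no new cell charged, so it affects only the constraints of level $j^*$. One of them must be violated by $A+u$. Since $w_i\le w_{j^*}/R$ for $i<j^*$, this implies
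$$\frac aR+|A_{j^*}|+1>c_{j^*}.$$
Combining this inequality with (2), and using $q+k/R=k$, we get
$$|B|\le qa+k\Big(\frac aR+|A_{j^*}|\Big)=k\,(a+|A_{j^*}|)\le k|A|. \qquad\blacksquare$$

**Observation 2.** *The hidden elements form an independent set of weight $Lq$. Every independent set $S$ without hidden elements has weight at most $p+L/q$.*

*Proof.* In the set of hidden elements, each level has weight $q$ and load $c_j$, and no cell is charged. This proves the first claim.

In $S$, the uncharged cells of level $j$ form an initial range of generations, and together they hold at most $c_j/q$ elements. Hence, all uncharged cells together have weight at most $L/q$. Next, fix a generation $g$ that has a charged cell, and let $j$ be the highest level with $(j,g)$ charged. This level is large, and $(K_{j,g})$ bounds the total weight of the charged cells of generation $g$ by $1$. ∎

*Proof of Theorem 3.* Take $L=\lfloor\log_R(r/k^2)\rfloor-1$, so that the rank is at most $r$. Provided that $L\ge1$, Corollary 1, Lemmas 8 and 9 and Observation 2 show that the ratio is at least
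$$\frac{Lq}{p+L/q}=\frac{q^2}{1+pq/L}. \tag{3}$$

For the first part, let $R=2$. Then $q=k/2$, and $r\ge k^5$ implies $L\ge\frac15\log_2r$. So (3) is $\Omega(\min\{k^2,\,k\log r/p\})$. The additive term $\Omega(k)$ comes from the system of Section 5.2 with $L=W=1$, $q=k$ and $m=2$. That system has rank $k+1\le r$, and it forces a ratio of at least $k/2$.

For the second part, we may assume that $\varepsilon\le1$. Let $R=\lceil4k^2/\varepsilon\rceil$. Then (3) is at least $k^2(1-2/R-pk/L)$, which is at least $k^2-\varepsilon$ when $p\le\varepsilon L/(2k^3)$. For a small enough $c=c(k,\varepsilon)$, this condition follows from $1\le p\le c\log r$. ∎

To obtain the bound in terms of $n$ mentioned in Section 3.2, fix $k$ and $\varepsilon$, and take $p=\lfloor c\log r\rfloor$ and $D=r^3$. Since $h\le r$, we have $\log n=\Theta(\log^2r)$, and so $p=\Theta(\sqrt{\log n})$. For memory $r\cdot\mathrm{polylog}(n)$, the probability in Lemma 4 vanishes as $r\to\infty$.

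## Appendix A: The Sharp Constant for Linear Functions

Here we prove the last part of Theorem 1. The variant spaces its thresholds widely, leaves a gap of a factor $k$ between blocks, and shifts all thresholds at random. It needs no preliminary pass.

Let $f(S)=w(S)$ and $p=o(\log k)$. Set $C=\exp(\sqrt{\ln k/p})$ and $\Lambda=kC^p$. Then $C\to\infty$ and $\ln\Lambda=(1+o(1))\ln k$. Draw $\xi$ uniformly from $[0,1)$, and define
$$\tau_{\beta,t}=\Lambda^{\xi-\beta}C^{-t}\qquad\text{for }\beta\in\mathbb Z\text{ and }t=1,\dots,p .$$
The intervals $[\tau_{\beta,t},C\tau_{\beta,t})$ are disjoint. If $w(u)$ lies in one of them, we say that $u$ belongs to block $\beta$, and set $\hat w(u)=\tau_{\beta,t}$. Otherwise, $\hat w(u)=0$.

In pass $t$, the algorithm adds each element with $\hat w(u)=\tau_{\beta,t}$ to a set $V_\beta$ if this preserves independence. At the end, it returns the output $G$ of weighted greedy on $\bigcup_\beta V_\beta$ with the weights $\hat w$.

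To limit memory, let $M$ be the largest weight of an independent singleton seen so far. The algorithm permanently discards every block whose intervals all lie below $M/(kr)$. Thus, only $O(\log r)$ sets $V_\beta$ are non-empty at any time.

*Proof of Theorem 1 for linear objectives.* Let $O$ consist of the elements of $\mathrm{OPT}$ of weight at least $M/(kr)$, for the final value of $M$. This set does not depend on $\xi$, none of its elements belongs to a discarded block, and $w(O)\ge(1-1/k)\,w(\mathrm{OPT})$.

The random shift gives, for every element $u$,
$$\mathbb E[\hat w(u)]=w(u)\cdot\frac p{\ln\Lambda}\int_0^{\ln C}e^{-x}\,dx=(1-o(1))\frac{p\,w(u)}{\ln k}.$$

Each surviving block scans its elements in non-increasing order of $\hat w$. Hence, for every $\theta>0$, the elements of $V_\beta$ with $\hat w\ge\theta$ form a base of the elements of block $\beta$ with $\hat w\ge\theta$. Applying Definition 1, integrating over $\theta$ and summing over the blocks gives $\hat w(O)\le k\sum_\beta\hat w(V_\beta)$.

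The rounded weights of two blocks at distance $s$ differ by a factor of at least $\Lambda^s/C^{p-1}\ge(kC)^s$. Lemma 3 with $\gamma=kC$ therefore gives $\sum_\beta\hat w(V_\beta)\le(1+o(1))\,\hat w(G)$. Since $w\ge\hat w$, we conclude that
$$\mathbb E[w(G)]\ge(1-o(1))\frac{\mathbb E[\hat w(O)]}k\ge(1-o(1))\frac p{k\ln k}\,w(\mathrm{OPT}). \qquad\blacksquare$$
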